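# RANDOMIZATION BEATS ONE–WAY MULTIGRID FOR PLANAR FIXED–POINT PROBLEMS WITH A SMALL DELAY FACTOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow and Tsitsiklis studied multigrid algorithms built from mappings that converge geometrically up to a "delay factor" $K$. They showed that a one–way schedule is, up to a constant, the cheapest way of composing such mappings. We ask whether it helps to choose the evaluation points freely, and in particular at random. We consider mappings of the Euclidean plane satisfying $|A^tx-A^ty|\le K(1-\gamma)^t|x-y|$ for all $t$. If $K$ is at most an absolute constant $K_0>1$, a randomized algorithm reduces a known bound on the distance to the fixed point by a factor of four, using $O(\log(1/\gamma)\log\log(1/\gamma))$ evaluations. This is optimal up to the double logarithm. For every fixed $K>1$, deterministic algorithms need $\Omega(1/\gamma)$ evaluations. Thus, for $1<K\le K_0$, randomization gives an exponential speedup. For multigrid families of such mappings, with polynomially growing evaluation costs, the one–way algorithm is order–optimal among all deterministic algorithms, but randomization replaces its convergence–rate factor by a nearly logarithmic one.

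## I. INTRODUCTION

Many iterations converge geometrically only after a transient, during which errors may grow. Chow and Tsitsiklis [CT90] allow for this with a *delay factor* $K\ge1$. At grid–level $h$ they have a mapping with convergence rate $1-f_1h^q$, evaluation cost $f_2h^{-r}$, and discretization error at most $f_3h^s$. For a target accuracy $\epsilon$, put

$$W=f_2(f_3/\epsilon)^{r/s},\qquad H=f_1^{-1}(f_3/\epsilon)^{q/s}.$$

Roughly, $W$ is the cost of one sufficiently accurate evaluation, and $H$ is the number of such iterations needed to halve the error. Their one–way algorithm costs $O(WH)$, and they give a matching lower bound for algorithms that only compose the mappings.

Their hard instance lives on an interval, where bisection would solve it quickly. Is the factor $H$ still needed in low dimension if the algorithm may evaluate the mappings anywhere? We answer this question under the following assumptions:

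1. The underlying space is the Euclidean plane.
2. The convergence estimate holds for pairs of trajectories. Equivalently, each mapping is a contraction in an unknown metric that is within a factor $K$ of the Euclidean one.
3. The cost grows as the grid is refined, that is, $r>0$.

The answer depends on whether the algorithm can toss coins. For an absolute constant $K_0>1$, and with $L=2+\log H$, we prove:

| Algorithms | Delay factor | Complexity |
|---|---|---|
| Randomized | $1\le K\le K_0$ | $O(WL\log L)$ and $\Omega(WL)$ |
| Deterministic | any fixed $K>1$ | $\Theta(WH)$ |

The main contribution is the randomized algorithm. The gap is already present on a single grid. Our $K_0$ is extremely close to 1, but it does not depend on the convergence rate.

For Euclidean contractions in fixed dimension, logarithmically many evaluations suffice [STW93, HKS99]. The same is true for $\ell_p$ norms [CLY25, HLSW25]. The closest positive result that we know is [DFZ26], which allows an unknown convex Lyapunov function from a known finite–dimensional family, and in particular an unknown Mahalanobis norm. Our metrics are arbitrary apart from their distortion, and their balls need not be convex. Mildly expansive mappings are treated in [D25], with bounds polynomial in the inverse accuracy.

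On the negative side, the known optimality results for iterating a Euclidean contraction let the dimension grow with the number of steps [PR22]. The hardness results of [HPV89] and [DTZ18] concern general Lipschitz mappings and general metrics, respectively. Randomization is known to help little for Brouwer fixed points [CTe07], or for $\ell_2$ and $\ell_\infty$ contractions at high accuracy [DGM26]. We know of no earlier exponential gap between deterministic and randomized algorithms for contractions.

The reason for the gap is the following. When $K>1$, the direction of $Ax-x$ can be completely misleading on any prescribed small set. When $K$ is close to 1, however, it is informative at most points of a disk. Sampling alone is not enough, because the useful motion may be confined to a thin curve, which can spiral. Our algorithm locates that curve by bisection and carries its orientation back through the scales.

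**Outline**

Section 2 defines the model. Section 3 studies the displacement $Ax-x$ at typical points. Sections 4 and 5 give the randomized single–grid and multigrid algorithms. Section 6 contains the lower bounds, and Section 7 lists what remains open.

## II. MAPPINGS, PROBLEMS, AND ALGORITHMS

We identify the plane with $\mathbb C$. We write $B(z,R)$ for a closed disk, $\langle\cdot,\cdot\rangle$ for the real inner product, $[x]=x/|x|$, and $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors. A unit vector is "within $\alpha$" of another if their angle is at most $\alpha$.

**Definition 2.1:** Let $K\ge1$ and $\gamma\in(0,1]$. A mapping $A:\mathbb C\to\mathbb C$ is a *$(K,\gamma)$–delayed contraction* if

$$|A^tx-A^ty|\le K(1-\gamma)^t|x-y|,\qquad\forall x,y\in\mathbb C,\ \forall t\ge0.\tag{2.1}$$

Such a mapping has a unique fixed point $x^*$, and taking $y=x^*$ shows that it is a pseudocontraction in the sense of [CT90]. Both special cases listed there, contractions and $m$–step contractions, satisfy Eq. (2.1). For $\gamma<1$, the metric mentioned in the introduction is $\sup_t(1-\gamma)^{-t}|A^tx-A^ty|$. The class is invariant under similarities of the plane.

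**Definition 2.2:** In the *single–grid problem*, we are given $K$, $\gamma$, and a black box that evaluates a $(K,\gamma)$–delayed contraction with $|x^*|\le1$. We must output a point within distance $1/4$ of $x^*$.

**Definition 2.3:** In the *multigrid problem*, we are given $K\ge1$, $q\ge0$, $r,s>0$, $f_1\in(0,1]$, $f_2>0$, $f_3\ge1$, and $\epsilon\in(0,1/8]$. An instance consists of a point $x_0^*$ and of $(K,f_1h^q)$–delayed contractions $A_h$, $h\in(0,1]$, whose fixed points satisfy $|x_h^*-x_0^*|\le f_3h^s$. The point $x_1^*$ is free, and evaluating $A_h$ at one point costs $f_2h^{-r}$. We must output a point within distance $\epsilon$ of $x_0^*$.

Algorithms may choose points and grid–levels adaptively, and other computation is free. Cost is measured in the worst case. Unless stated otherwise, a randomized algorithm must succeed with probability at least $2/3$ on each instance. In the multigrid problem, implicit constants may depend on $K,q,r,s$ only.

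## III. THE DISPLACEMENT AT A TYPICAL POINT

In this section and the next, we fix

$$\theta=10^{-2},\qquad \Lambda=10^4,\qquad \kappa=10^{-13}.$$

We assume that $K\le K_0$. The absolute constant $K_0>1$ is chosen so that $K_0^2\le1+1/576$, and so that the three applications of Lemma 3.1 below are valid.

Let $A$ be a $(K,\gamma)$–delayed contraction, and let $v(x)=Ax-x$. The field $v$ is 3–Lipschitz. Applying Eq. (2.1) to $x$ and $Ax$, and summing over $t$, gives

$$|v(A^tx)|\le2|v(x)|,\qquad \gamma|x-x^*|\le2|v(x)|.\tag{3.1}$$

Define the metric $\rho(x,y)=\sup_{t\ge0}|A^tx-A^ty|$. Then

$$|x-y|\le\rho(x,y)\le K|x-y|,\qquad\rho(Ax,Ay)\le\rho(x,y).$$

Let $G(x,y)=\rho(x,y)-|x-y|$. The function $\rho(\cdot,y)$ is $K$–Lipschitz. Hence $|\nabla_xG|^2\le K^2+1-2\partial\rho$ almost everywhere, where $\partial$ is the radial derivative about $y$. Along a radius of length $R$, the integral of $\partial\rho$ is at least $R$. Polar coordinates therefore give

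$$\int_{B(y,R)}|\nabla_xG(x,y)|^2\,dx\le2\pi(K^2-1)R^2.\tag{3.2}$$

We convert this into pointwise information by a standard argument, in the spirit of John's work on near–isometries [J61].

**Lemma 3.1:** Fix $d\ge2$ and $R,M>0$. There is a $\delta>0$ with the following property. Let $g$ be $M$–Lipschitz on a ball of radius $3R$ in $\mathbb R^d$, with $\int|\nabla g|^2\le\delta$. Let $V$ be the concentric ball of radius $R$. Then every $x\in V$, outside a set of measure at most $\kappa$, satisfies

$$|g(y)-g(x)|\le\kappa|y-x|,\qquad\forall y\in V.$$

**Proof:** Extend $|\nabla g|^{2d}$ by zero. Its integral is at most $M^{2d-2}\delta$. By the Hardy–Littlewood maximal inequality, for $x$ outside a set of measure $O(\sqrt\delta)$, its average on every ball centered at $x$ is at most $\sqrt\delta$. Morrey's inequality bounds $|g(y)-g(x)|/|y-x|$ by a dimensional constant times the $2d$–th root of the average on the ball of radius $|y-x|$ about $x$. This is $O(\delta^{1/(4d)})$. **Q.E.D.**

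We will use the following consequence of the Lipschitz bound on $v$:

$$\text{if }|v(z)|\le9\sigma\text{ and }x\in B(z,4\sigma),\text{ then }Ax\in B(z,25\sigma).\tag{3.3}$$

**Lemma 3.2:** (a) Every $x\in B(x^*,2)$, outside a set of area at most $\kappa$, satisfies $\langle v(x),[x^*-x]\rangle\ge-\kappa|v(x)|$.

(b) Suppose that $|v(z)|\le9\sigma$. Every pair $(x,y)\in B(z,4\sigma)^2$, outside a set of measure at most $\kappa\sigma^4$, satisfies

$$\langle v(x)-v(y),[x-y]\rangle\le\kappa\big(|v(x)|+|v(y)|\big).$$

**Proof:** For (b), normalize $z=0$ and $\sigma=1$. By Eq. (3.2) and the symmetry of $G$, Lemma 3.1 applies to $G$ on $\mathbb R^4$, with $R=40$. By Eq. (3.3), all nonexceptional pairs satisfy

$$0\ge\rho(Ax,Ay)-\rho(x,y)\ge|Ax-Ay|-|x-y|-\kappa\big(|v(x)|+|v(y)|\big).$$

Moreover, $|Ax-Ay|-|x-y|\ge\langle v(x)-v(y),[x-y]\rangle$. Part (a) is the same calculation with $y=x^*$, applying Lemma 3.1 to $G(\cdot,x^*)$ with $R=4$. **Q.E.D.**

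Part (a) says nothing about a disk of area less than $\kappa$. On a small disk, we need a local substitute for the direction of $x^*$. We obtain one by averaging an orbit up to its first exit from a larger disk. Orbit averages are classical for nonexpansive mappings [B75], and the use of a record time comes from [K01].

**Definition 3.1:** A disk $B(z,\sigma)$ is *slow* if $|v(z)|\le9\sigma$ and $|z-x^*|>\Lambda\sigma$. For such a disk, put $D=\Lambda\sigma$ and $z_t=A^tz$. Let $u$ be the first time at which $|z_u-z|\ge D$, and let $\bar z$ be the average of $z_0,\dots,z_u$. The *heading* of the disk is $e=[\bar z-z]$.

The time $u$ exists because $z_t\to x^*$. By Eq. (3.1), $|z_t-z|\le D+18\sigma$ for $t\le u$. To see that the heading is defined, translate $z$ to $0$. We have $|z_u-z_t|\le K|z_{u-t}|$. Square this and average over $0\le t\le u$. Since $|z_t|\le|z_u|$, we obtain $2\langle z_u,\bar z\rangle\ge(2-K^2)|z_u|^2$. Thus

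$$|\bar z-z|\ge D/3.\tag{3.4}$$

The algorithm will never compute the orbit that defines a heading. It relies only on the following properties.

**Lemma 3.3:** Let $B(z,\sigma)$ be slow, with heading $e$.

(a) Every $x\in B(z,4\sigma)$, outside a set of area at most $\kappa\sigma^2$, satisfies $\angle(v(x),e)\le\pi/2+\theta/2$.

(b) If $B(z',\sigma/4)$ is slow, with heading $e'$, and $|z'-z|\le4\sigma$, then $\angle(e,e')\le\pi/2+\theta$.

(c) If $|z-x^*|\le4\Lambda\sigma$, then $\angle(e,x^*-z)\le\pi/2$.

**Proof:** Normalize $\sigma=1$, so that $D=\Lambda$. Define

$$\phi(x)=\frac1{u+1}\sum_{t=0}^u\rho(x,z_t)^2,\qquad\phi_0(x)=\frac1{u+1}\sum_{t=0}^u|x-z_t|^2=|x-\bar z|^2+\text{const}.$$

Since $\rho(Ax,z_t)\le\rho(x,z_{t-1})$, the sum telescopes:

$$(u+1)\big(\phi(Ax)-\phi(x)\big)\le\rho(Ax,z)^2-\rho(x,z_u)^2.$$

If $x$ and $Ax$ lie in $B(z,D/3)$, then $\rho(Ax,z)\le2D/3\le\rho(x,z_u)$. Therefore

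$$\phi(Ax)\le\phi(x)\qquad\text{whenever }x,Ax\in B(z,D/3).\tag{3.5}$$

On $B(z,D/3)$ we have $|x-z_t|\le2D$ for all $t\le u$. Hence $g=\phi-\phi_0$ satisfies there

$$0\le g\le4(K^2-1)D^2.\tag{3.6}$$

(a) The gradient of the $t$–th term of $g$ is $2G\,\nabla_x\rho+2|x-z_t|\nabla_xG$, evaluated at $(x,z_t)$. On $B(z,75)$, its norm is at most

$$4\Lambda\big(K(K-1)+|\nabla_xG(x,z_t)|\big).$$

Thus $g$ has an absolutely bounded Lipschitz constant on this disk. By Eq. (3.2) and Minkowski's inequality, the $L^2$ norm of $\nabla g$ there is $O(\sqrt{K-1})$, uniformly in $u$. Apply Lemma 3.1 with $R=25$. By Eqs. (3.3) and (3.5), every nonexceptional $x\in B(z,4)$ satisfies

$$0\ge|Ax-\bar z|^2-|x-\bar z|^2-|v(x)|\ge2\langle v(x),x-\bar z\rangle-|v(x)|.$$

So $\langle v(x),\bar z-z\rangle\ge-5|v(x)|$. Equation (3.4) gives $\langle[v(x)],e\rangle\ge-15/\Lambda$, which proves (a).

(b) The orbit segment that defines $e'$ stays within distance $D/4+18/4+4\le D/3$ of $z$. By Eqs. (3.5) and (3.6), each of its points $y$ satisfies

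$$|y-\bar z|^2\le|z'-\bar z|^2+4(K^2-1)D^2.$$

By convexity, so does its average $\bar z'$. Expanding, and using $|\bar z'-z'|\ge D/12$, we get

$$2\langle\bar z'-z',\bar z-z'\rangle\ge D^2/144-4(K^2-1)D^2\ge0.$$

Finally, $\angle(\bar z-z',e)\le\arcsin(12/\Lambda)<\theta$.

(c) Every $z_t$, and hence $\bar z$, lies within distance $K|z-x^*|$ of $x^*$. Expanding gives

$$2\langle\bar z-z,x^*-z\rangle\ge D^2/9-16(K^2-1)D^2\ge0.\qquad\textbf{Q.E.D.}$$

## IV. A RANDOMIZED SINGLE–GRID ALGORITHM

**Theorem 4.1:** Let $K\le K_0$ and $\beta\in(0,1/2)$, and put $L_\gamma=2+\log(1/\gamma)$. The single–grid problem can be solved with probability at least $1-\beta$, using $O(L_\gamma\log(L_\gamma/\beta))$ evaluations. The implicit constant is absolute.

Divide the unit circle into $m=2000$ equal arcs. Each point of an arc is within $\theta/6$ of its midpoint. A midpoint is *heavy* for a disk if its arc contains $[v(x)]$ for at least a fraction $1/(2m)$ of the points $x$ of the disk.

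The algorithm's only use of the black box is to *sample* a disk. It evaluates $v$ at independent uniform points of the disk, and returns the midpoint of the most frequent arc. By Hoeffding's inequality, $O(\log(1/\beta'))$ evaluations return a heavy vector with probability at least $1-\beta'$. In Lemmas 4.2 and 4.3, we assume that every sample succeeds.

A unit vector $a$ is *admissible* for $e$ if $\angle(a,e)\le\pi/2+\theta$. Two unit vectors $a,b$ are *opposed* if $\angle(a,b)\ge\pi-2\theta$.

**Lemma 4.1:** (a) If $a,b$ are opposed and admissible for a unit vector $e$, then $e$ is within $3\theta$ of $ia$ or of $-ia$.

(b) Suppose that $a,b$ are admissible for both $e^+$ and $e^-$, and that $-e^+,-e^-$ separate $a$ from $b$ on the circle. Then $a,b$ are opposed.

**Proof:** In (a), $\pi/2-3\theta\le\angle(a,e)\le\pi/2+\theta$. In (b), each arc from $a$ to $b$ contains a point at angle at least $\pi/2-\theta$ from both ends. So both arcs have length at least $\pi-2\theta$. **Q.E.D.**

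**Definition 4.1:** A *split* is a tuple $(z,\sigma,a,b)$ such that $|z-x^*|>\Lambda\sigma$, the vectors $a,b$ are opposed, and each of them is heavy for some disk of radius $\sigma/2$ contained in $B(z,\sigma)$.

The disk of a split contains points $x,y$ with $\langle v(x),v(y)\rangle\le0$. Then $|v(x)|\le|v(x)-v(y)|\le6\sigma$, so $|v(z)|\le9\sigma$. Thus the disk is slow, and it has a heading $e$. Equation (3.1) also gives

$$\sigma\ge\gamma|z-x^*|/18.\tag{4.1}$$

A vector that is heavy for a disk of radius at least $\sigma/8$ represents a set of area at least $\pi\sigma^2/(128m)$. This exceeds $\sqrt\kappa\,\sigma^2$. By Lemma 3.3(a), *every such vector is admissible for $e$, provided its disk lies in $B(z,4\sigma)$.* In particular, Lemma 4.1(a) determines $e$ approximately, up to sign.

**Lemma 4.2:** Given a split, we can determine which of $\pm ia$ is within $3\theta$ of its heading, by sampling $O(L_\gamma)$ disks.

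**Proof:** Sample the disks of radius $\sigma/8$ centered at $y_j=z+j\sigma a/8$, for $|j|\le24$. Let $a_j$ be the results. Let $E$ be the set of unit vectors that are within $3\theta$ of $ia$ or $-ia$, and for which every $a_j$ is admissible. Then $e\in E$. If $E$ contains vectors near only one of $\pm ia$, return that one.

Otherwise, there are $e^\pm\in E$ within $3\theta$ of $\pm ia$. It follows that each $a_j$ is within $4\theta$ of $a$ or of $-a$.

We claim that $a_{24}$ is near $-a$. Suppose it is near $a$. Take $x$ in the last disk with $[v(x)]$ in the arc of $a_{24}$, and $y\in B(z,\sigma)$ with $[v(y)]$ in the arc of $b$. Both $[v(x)]$ and $-[v(y)]$ are within $5\theta$ of $a$, and $[x-y]$ is within $\arcsin(3/8)$ of $a$. Hence

$$\langle v(x)-v(y),[x-y]\rangle\ge\tfrac12\big(|v(x)|+|v(y)|\big).$$

These pairs have measure greater than $\kappa\sigma^4$, contradicting Lemma 3.2(b). The same argument, with the arc of $a$ in place of that of $b$, shows that $a_{-24}$ is near $a$.

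Consequently, for some $j$, the vector $a_j$ is near $a$ and $a_{j+1}$ is near $-a$. By Lemma 4.1(b), they are opposed. Since $|y_j-x^*|>(\Lambda-3)\sigma$, the tuple $(y_j,\sigma/4,a_j,a_{j+1})$ is a split. Apply the procedure to it recursively. This gives a vector $\hat e'\in\{\pm ia_j\}$ within $3\theta$ of its heading $e'$. Return the vector $\hat e\in\{\pm ia\}$ that is within $4\theta$ of $\hat e'$. By Lemma 3.3(b),

$$\angle(\hat e,e)\le4\theta+3\theta+(\pi/2+\theta)<\pi-3\theta.$$

So $e$ is not within $3\theta$ of $-\hat e$, and the answer is correct. Only a sign is passed from one scale to the next, so angular errors do not accumulate.

All centers in the recursion stay within distance $4\sigma$ of $z$, and thus at distance at least $(\Lambda-4)\sigma$ from $x^*$. By Eq. (4.1), every radius in the recursion is at least $\gamma\sigma$. The depth is therefore at most $1+\log_4(1/\gamma)$. **Q.E.D.**

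**Lemma 4.3:** Suppose that $x^*$ is within distance $10^{-3}$ of $1$ or of $-1$. We can decide which, by sampling $O(L_\gamma)$ disks.

**Proof:** Let $\xi\in\{1,-1\}$ be the correct answer, and let $\sigma=1/(2\Lambda)$. Sample the disks of radius $\sigma/2$ centered at $y_j=ij\sigma/2$, for $|j|\le4000$. Their centers run from $-i/10$ to $i/10$. Let $a_j$ be the results, and put $e_k^\pm=[\pm1-y_k]$.

Call a sign *refuted* if some $a_j$ is inadmissible for the corresponding $e_k^\pm$, for some $k$ with $|k-j|\le1$. For $x$ in the $j$–th disk and such $k$, the vector $[x^*-x]$ is within $\theta/6$ of $[\xi-y_k]$. A heavy vector represents area at least $\pi\sigma^2/(8m)>\kappa$. By Lemma 3.2(a), the correct sign is therefore never refuted. If one sign is refuted, return the other.

Suppose that neither is refuted. Since $e_j^\pm$ is within $1/10$ of $\pm1$, each $a_j$ is within $1/10+\theta$ of $i$ or of $-i$. At the top center, $e^\pm=[\pm1-i/10]$. Any unit vector near $i$ makes an angle of at least $\pi/2+\arctan(1/10)$ with one of these two. So the top sample is near $-i$. Likewise, the bottom sample is near $i$.

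Choose $j$ with $a_j$ near $i$ and $a_{j+1}$ near $-i$. Lemma 4.1(b), applied with $e_j^\pm$, shows that $(y_j,\sigma,a_j,a_{j+1})$ is a split. Lemma 4.2 returns a vector $\hat e\in\{\pm ia_j\}$ within $3\theta$ of its heading. This vector is within $1/10+\theta$ of $1$ or of $-1$. By Lemma 3.3(c),

$$\angle(\hat e,\xi)\le3\theta+\pi/2+(1/10+\theta)<\pi-(1/10+\theta).$$

So $\hat e$ is near $\xi$. **Q.E.D.**

**Proof of Theorem 4.1:** Fix a finite $(10^{-3}/16)$–net of the unit disk. For each pair of net points at distance at least $1/8$, map the pair to $\pm1$ by a similarity and run the test of Lemma 4.3. Abort a test, with an arbitrary winner, if it exceeds the depth bound or cannot continue. Output any net point that wins all of its tests.

In total, $O(L_\gamma)$ disks are sampled. With $O(\log(L_\gamma/\beta))$ evaluations each, all samples succeed with probability at least $1-\beta$. In that event, a net point $p$ nearest to $x^*$ wins all of its tests. Any other point that does so is within distance $1/8$ of $p$, and hence within distance $1/4$ of $x^*$. **Q.E.D.**

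## V. A RANDOMIZED MULTIGRID ALGORITHM

**Theorem 5.1:** For $K\le K_0$, the multigrid problem has a randomized algorithm of cost $O(WL\log L)$, where $L=2+\log H$.

**Proof:** We use the grid–levels of [CT90], namely $h_j=2^{-j}$ for $j=1,\dots,\ell$, where $\ell$ is the least integer with $f_3h_\ell^s\le\epsilon/2$. Starting from $\hat x_0=x_1^*$, we compute points $\hat x_j$ with $|\hat x_j-x_{h_j}^*|\le f_3h_j^s$. The last one is within distance $\epsilon$ of $x_0^*$.

The triangle inequality gives

$$|\hat x_{j-1}-x^*_{h_j}|\le(1+2^{s+1})f_3h_j^s.$$

So a number $k$ of calls to Theorem 4.1, depending only on $s$, suffices at each level. We recenter and rescale before each call. Give each call at level $j$ the failure probability $2^{j-\ell}/(6k)$. The total failure probability is then at most $1/3$. Since $f_2h_\ell^{-r}=O(W)$ and $r>0$, the cost is

$$O\Big(\sum_{j=1}^\ell W\,2^{-r(\ell-j)}\,L\,(\log L+\ell-j)\Big)=O(WL\log L).\qquad\textbf{Q.E.D.}$$

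This algorithm still visits the grids from coarse to fine. All of the saving comes from the way each grid is used.

## VI. LOWER BOUNDS AND THE NEED FOR RANDOMIZATION

**Theorem 6.1:** For every $K>1$ there is a $c>0$ such that, for all $\gamma\in(0,1]$, every deterministic algorithm for the single–grid problem needs more than $c/\gamma$ evaluations.

The adversary will answer as if all points moved to the right. It then makes these answers true by a change of coordinates that rotates small neighborhoods of the queries, in many small steps.

Fix a point $p$. A finite family of closed disks is *$\eta$–sparse* if, for every $R>0$, the radii of those disks that meet $B(p,R)$ sum to at most $\eta R$. The next lemma combines Cartan's covering argument with a method of constructing Lipschitz functions with prescribed derivatives on small sets; compare [ACP05]. We use Vitali's lemma in the following form: a family of disks of bounded radii has a disjoint subfamily whose fivefold dilates cover its union.

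**Lemma 6.1:** Let $\mathcal E$ be $\eta$–sparse, with $\eta\le10^{-3}$. There is a $160\eta$–sparse family $\mathcal E'$ of disjoint disks whose interiors cover $\bigcup\mathcal E$. There is also a 3–Lipschitz mapping $\Pi$ of the plane that is constant on each disk of $\mathcal E$ and is the identity outside $\bigcup\mathcal E'$.

**Proof:** Let $\mu$ place a mass equal to the radius at the center of each disk of $\mathcal E$. Define

$$U=\{x:\ \mu(B(x,R))>R/8\text{ for some }R>0\}.$$

This set contains the open eightfold dilate of each disk. Vitali's lemma gives disjoint disks $B(x_k,R_k)$, each of mass greater than $R_k/8$, whose fivefold dilates cover $U$. They are finitely many, because each contains an atom of $\mu$.

If $B(x_k,5R_k)$ meets $B(p,R)$, then $R_k/8<\eta(R+6R_k)$. This gives $R_k\le R/6$ and $B(x_k,R_k)\subset B(p,2R)$. By disjointness, the dilates form an $80\eta$–sparse family.

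Now repeatedly replace two intersecting disks by one that contains both and whose radius is at most the sum of theirs. Let $\mathcal E'$ be the final disjoint family. If one of its disks, of radius $\varrho$, meets $B(p,R)$, then $\varrho\le80\eta(R+2\varrho)$. So that disk lies in $B(p,2R)$, together with its constituents. Thus $\mathcal E'$ is $160\eta$–sparse.

Let $d_{\mathcal E}(x,y)$ be the infimum, over polygonal paths from $x$ to $y$, of the length outside $\bigcup\mathcal E$. Suppose that $x\notin U$, and put $R=|x-y|$. Every disk of $\mathcal E$ meeting $B(x,R)$ has its center in $B(x,2R)$. So the radii of these disks sum to at most $R/4$, and the values of $|\cdot-x|$ on them have measure at most $R/2$. It follows that $d_{\mathcal E}(x,y)\ge|x-y|/2$.

Each of the two coordinate functions $\chi$ is therefore 2–Lipschitz for $d_{\mathcal E}$ on the complement of $U$. Extend it by McShane's formula,

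$$y\mapsto\inf_{x\notin U}\big(\chi(x)+2d_{\mathcal E}(x,y)\big).$$

The two extensions form the required mapping $\Pi$. **Q.E.D.**

**Proof of Theorem 6.1:** Choose a small $\delta\in(0,10^{-3}]$ depending on $K$, and then a small $c$ depending on $\delta$. Constants in $O(\delta)$ are absolute. Constant mappings show that one evaluation is always needed, so we may assume that $\gamma\le c$.

*Step 1: The answers.* Put $R_0=1/\delta$, $w(x)=R_0+|x|$, and $\lambda=-\log(1-\gamma)$. Let $F$ be the time–$\lambda$ map of the equation $\dot x=w(x)$. It moves points horizontally, and $|Fx-x|\le2\gamma w(x)$.

Answer the first $N=\lfloor c/\gamma\rfloor$ queries according to $F$, and let $S$ be the set of queried points. We will construct a $(K,\gamma)$–delayed contraction that agrees with $F$ on $S$ and has its fixed point in $[1/2,1]$. The same construction works for $[-1,-1/2]$. An algorithm that stops within $N$ evaluations gives the same output for both, and so fails on one.

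*Step 2: The fixed point.* There is a $p\in[1/2,1]$ with

$$\#(S\cap B(p,R))\le100NR,\qquad\forall R>0.\tag{6.1}$$

Indeed, by Vitali's lemma, the points violating this are covered by disks of total diameter at most $1/10$. Define

$$Tx=p+\big((1-\gamma)|x-p|-\gamma R_0\big)_+[x-p],\qquad Tp=p.$$

This is a scaling about $p$ followed by a nonexpansive shrinkage. So $T$ is a Euclidean $(1-\gamma)$–contraction.

Let $\mathcal E_0$ consist of the disks $B(x,2\gamma w(x))$, $x\in S$. Equation (6.1) gives $|x-p|\ge1/(100N)$ for $x\in S$. Also, $w(x)\le R_0+1+|x-p|$. For small $c$, each of these disks thus has radius at most $|x-p|/2$. Those meeting $B(p,R)$ have centers in $B(p,2R)$, and their radii sum to at most

$$2\gamma\big(200NR(R_0+1)+2NR\big)\le500(R_0+1)cR.$$

Put $J=\lceil1/\delta\rceil$, and choose $c$ so that $160^J\cdot500(R_0+1)c\le\delta$. Applying Lemma 6.1 $J$ times gives families $\mathcal E_1,\dots,\mathcal E_J$ and mappings $\Pi_1,\dots,\Pi_J$. Their unions $E_j$ satisfy $E_{j-1}\subset\operatorname{int}E_j$. The mapping $\Pi_j$ is constant on each disk of $\mathcal E_{j-1}$, and is the identity outside $E_j$. The family $\mathcal E_J$ is disjoint and $\delta$–sparse.

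*Step 3: Coordinates in which $F$ and $T$ are translations.* Fix a disk $Q\in\mathcal E_J$, with center $z=p+R\exp(i\varphi_0)$. Its radius is at most $\delta R\le\delta w(z)$. On $Q$, define

$$\psi_1(x)=\Re z+w(z)\int_{\Re z}^{\Re x}\frac{d\zeta}{w(\zeta+i\Im x)}+i\Im x,$$

$$\psi_2\big(p+t\exp(i\varphi)\big)=z+\exp(i\varphi_0)\Big((R_0+R)\log\frac{R_0+t}{R_0+R}+iR(\varphi-\varphi_0)\Big),$$

where $\varphi$ is taken near $\varphi_0$. Both have derivative $I+O(\delta)$ almost everywhere on $Q$. Put

$$\omega=-\exp(i\varphi_0)\,\frac{R_0+R}{w(z)}.$$

Since $|p|\le1$, we have $|\omega|=1+O(\delta)$. The formulas show that, for $x,y\in Q$,

$$y=Fx\ \Longrightarrow\ \psi_1(y)-\psi_1(x)=\lambda w(z),\tag{6.2}$$

$$\psi_2(y)-\psi_2(x)=\omega\lambda w(z)\ \Longrightarrow\ y=Tx.\tag{6.3}$$

Let $G_k$ be the nearest–point projection onto $Q$ followed by $\psi_k-I$. It is $O(\delta)$–Lipschitz on the plane. In particular, $I+G_2$ is a homeomorphism of the plane extending $\psi_2$. Both it and its inverse are $(1+O(\delta))$–Lipschitz.

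*Step 4: The change of coordinates.* Let $\omega_j=\omega^{1-j/J}$, using the principal logarithm. Then $\omega_0=\omega$, $\omega_J=1$, and $|\omega_{j-1}-\omega_j|=O(\delta)$. Let $g_j=I-\Pi_j$ on $Q$, and $g_j=0$ elsewhere. This function is 4–Lipschitz, because it vanishes on $\partial Q$. With $\Pi=I-g_1$, define

$$\Theta=I+\sum_{j=1}^J(\omega_{j-1}-\omega_j)g_j+\omega(G_1-G_1\circ\Pi)+G_2\circ\Pi,\qquad\Phi_Q=(I+G_2)^{-1}\circ\Theta.$$

Outside $Q$, we have $\Phi_Q=I$. On a disk of $\mathcal E_0$ inside $Q$, all the $\Pi_j$ are constant, and therefore

$$\Theta=\omega\psi_1+\text{const}.\tag{6.4}$$

Consider $x\in Q$, and let $k$ be the least index with $x\in E_k$. Near $x$, the functions $g_j$ with $j<k$ vanish, and those with $j>k+1$ are translations. Thus, near $x$, the mapping $\Theta$ is multiplication by $\omega_{\min(k+1,J)}$ plus an $O(\delta)$–Lipschitz mapping.

It follows that $\Phi_Q$ is a local homeomorphism, and that it and its local inverses are locally $(1+O(\delta))$–Lipschitz. Being the identity outside a compact set, it is proper. It is hence a covering map of the plane, and so a homeomorphism. In particular, $\Phi_Q(Q)=Q$.

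Let $\Phi$ equal $\Phi_Q$ on each $Q\in\mathcal E_J$, and the identity elsewhere. The local bounds on $\Phi$ and $\Phi^{-1}$ hold globally, by the convexity of the plane. For small $\delta$, the product of their Lipschitz constants is at most $K$. Hence

$$A=\Phi^{-1}\circ T\circ\Phi$$

is a $(K,\gamma)$–delayed contraction. Its fixed point is $p$, because sparseness gives $p\notin E_J$.

Finally, if $x\in S$, then $x$ and $Fx$ lie in one disk of $\mathcal E_0$. Equations (6.2) and (6.4) give $\psi_2(\Phi(Fx))-\psi_2(\Phi(x))=\omega\lambda w(z)$. By Eq. (6.3), $\Phi(Fx)=T\Phi(x)$. Thus $Ax=Fx$. **Q.E.D.**

We next show that Theorem 4.1 is nearly optimal. The argument hides a thin strip, as was done for the maximum norm in [CLY25]; see [DGM26] for related bounds.

**Theorem 6.2:** For every $K\ge1$, every randomized algorithm for the single–grid problem needs $\Omega(L_\gamma)$ evaluations.

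**Proof:** One evaluation is always needed, so assume that $\gamma\le1/4$, and put $\eta=\sqrt\gamma$. Choose $\xi\in\{\pm1/2\}$ and $b\in[0,1/2]$ uniformly and independently. Define the convex functions

$$g(x)=\gamma(2|\Re x|-1)_+,\qquad\Psi(x)=\max\big\{\eta|\Im x-b|,\ \gamma|\Re x-\xi|,\ g(x)\big\}.$$

Let $Px$ be the unique $y$ with $x-y\in\partial\Psi(y)$. This proximal mapping is nonexpansive, so $A=(1-\gamma)P$ is a $(1-\gamma)$–contraction. At $p=\xi+ib$, the subdifferential contains $\pm\gamma$ and $\pm i\eta$, and hence $-\gamma p$. So $x^*=(1-\gamma)p$. For fixed $b$, no output is correct for both values of $\xi$.

Call a query $x$ *exceptional* if $\big|\eta|\Im x-b|-g(x)\big|\le10\gamma$. For fixed $x$, this has probability at most $80\eta$.

The middle term of $\Psi$ is always at most $g+\gamma$, and is at most $g$ where $|\Re x|\ge3/2$. The other two terms change by at most $2\gamma$ between $x$ and any point of $B(x,2\eta)$. Thus, at a nonexceptional query, $\Psi$ is affine on $B(x,2\eta)$, with gradient $i\eta$, $-i\eta$, or $2\gamma\operatorname{sgn}\Re x$. Then $Px=x-\nabla\Psi(x)$. So there are only three possible answers, and the one given does not depend on $\xi$.

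Fix the algorithm's random bits, and suppose that it makes at most $N$ queries. Its tree of nonexceptional histories has at most $3^N$ query nodes. Its success probability is therefore at most $1/2+80\cdot3^N\sqrt\gamma$. This is less than $2/3$ unless $3^N\ge1/(480\sqrt\gamma)$. **Q.E.D.**

**Theorem 6.3:** For every fixed $K>1$, the deterministic complexity of the multigrid problem is $\Theta(WH)$. For every $K\ge1$, its randomized complexity is $\Omega(WL)$.

**Proof:** The upper bound is that of [CT90, Section 5]. It states that the one–way algorithm costs $O(WH)$ for every family of pseudocontractions with these parameters, when $q+r>0$.

For the lower bounds, put $\bar h=(4\epsilon/f_3)^{1/s}<1$ and $\gamma=f_1\bar h^q=4^{q/s}/H$. Take any single–grid instance with this $\gamma$, and scale it by $4\epsilon$ to obtain $A$, with $|x^*|\le4\epsilon$. Set $x_0^*=x^*$, and let

$$A_h=A\quad(h<\bar h),\qquad A_h\equiv0\quad(h\ge\bar h).$$

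This is a valid multigrid instance, and solving it solves the single–grid instance. Only evaluations with $h<\bar h$ are informative, and each costs at least $4^{-r/s}W$. Now apply Theorems 6.1 and 6.2. **Q.E.D.**

## VII. DISCUSSION

For planar delayed contractions, any delay factor $K>1$ makes the one–way algorithm of [CT90] order–optimal among all deterministic algorithms. For $1<K\le K_0$, this optimality does not survive randomization. When $q>0$, for example, the cost falls from order $\epsilon^{-(q+r)/s}$ to $\epsilon^{-r/s}$ times logarithmic factors.

The upper bounds use the two–point condition (2.1). We make no such claim for general pseudocontractions, which need not even be continuous.

Three questions remain. First, we do not know whether randomization gives a polylogarithmic bound for every fixed $K$, since Lemma 3.1 is applicable only near $K=1$. Second, the arguments of Section 3 do not depend on the dimension in an essential way, but those of Section 4 do. In the plane, a split leaves only a sign undetermined, whereas in three dimensions it can leave a whole circle of headings. Third, Theorems 4.1 and 6.2 differ by a factor of $\log\log(1/\gamma)$.
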